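# Good-for-MDPs Büchi Automata Can Be Exponentially Wasteful for Prefix-Independent LTLf+ Recurrence Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

MDPs with LTLf+ objectives can be solved through a product with a good-for-MDPs (GFM) Büchi automaton of doubly exponential size. We ask whether the second exponential is still needed for a recurrence formula $\forall\exists\phi$ that is prefix-independent. For solving the MDP it is not: an optimal strategy can be computed in time singly exponential in the formula and polynomial in the MDP. For the automaton it is. We give prefix-independent formulas $\forall\exists\phi_m$ of length $O(m)$, over $O(m)$ propositions, whose GFM Büchi automata need $2^{2^{\Omega(m)}}$ states. The bound holds even if the automaton combines nondeterministic and probabilistic branching, and even if the product only has to separate MDPs of value 0 from MDPs of value 1. The proof turns a small automaton into a short communication protocol for a matching problem of Raz and Wigderson.

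## 1 Introduction

The usual way to optimise a temporal objective in a Markov decision process (MDP) is to translate the objective into an automaton and solve the product. The automaton may be nondeterministic, provided that a strategy can resolve its choices without losing probability. Such automata are called *good for MDPs* (GFM) [Hahn et al., 2020].

The logic LTLf+ [Aminof et al., 2025] describes infinite traces by quantifying over their finite prefixes, following the hierarchy of Manna and Pnueli [1990]. Its recurrence formula $\forall\exists\phi$ says that infinitely many prefixes satisfy the LTLf formula $\phi$. De Giacomo et al. [2025] translate LTLf+ into GFM Büchi automata by building a deterministic finite automaton (DFA) for each finite-trace component and composing the results. Their automata have doubly exponential size, which is optimal in the worst case.

The familiar reason for such a blow-up is that an automaton must remember what the prefix read so far demands of the future. The languages with which Schewe and Tang [2023] separate nondeterministic from GFM automata, for instance, have exponentially many residuals. This reason disappears for *prefix-independent* objectives, such as surveillance tasks that only concern the long run. For prefix-independent recurrence, the known results suggest that determinisation can be avoided. GFM automata can be exponentially smaller than deterministic ones on this class [Schewe and Tang, 2023]. The property that a pattern occurs infinitely often has a GFM automaton of size linear in a nondeterministic automaton for the pattern [Abu Radi and Kupferman, 2023; Abu Radi et al., 2022]. Weinhuber et al. [2026] obtain singly exponential GFM automata for the LTL formulas $\mathsf{GF}\psi$ with $\psi$ co-safe. Can the DFA for $\forall\exists\phi$ likewise be replaced by a singly exponential automaton whenever the formula is prefix-independent?

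In this paper, we show that it cannot, although the MDPs themselves are easy to solve. On the one hand, an MDP $\mathcal M$ with such an objective can be solved in time $2^{O(|\phi|)}\cdot\mathrm{poly}(|\mathcal M|)$ (Theorem 1). On the other hand, there are prefix-independent formulas $\forall\exists\phi_m$ of length $O(m)$, over $O(m)$ propositions, that require GFM Büchi automata with $2^{2^{\Omega(m)}}$ states (Theorem 6). This is our main result, and it matches the upper bound for all of LTLf+. It holds for every Büchi automaton, nondeterministic, probabilistic or both, whose product separates value 0 from value 1. To our knowledge, no superpolynomial gap between nondeterministic and GFM automata was known for prefix-independent recurrence languages.

Our languages have a single residual, so the proof cannot count residuals. Instead, we hide a set of vertices from the automaton and force it to justify acceptance for all such sets at once. This amounts to certifying a perfect matching, which we show to be expensive with the communication argument of Raz and Wigderson [1992].

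## 2 Preliminaries

We fix a set $\mathsf{AP}$ of propositions and the alphabet $\Sigma=2^{\mathsf{AP}}$. We write $[n]=\{0,\dots,n-1\}$.

### 2.1 LTLf+ over Infinite Traces

LTLf formulas use Boolean connectives and the operators $\mathsf X$ (strong next), $\mathsf U$, $\mathsf F$ and $\mathsf G$. They are evaluated at the first position of a non-empty finite trace. A formula $\phi$ of length $|\phi|$ has a nondeterministic finite automaton (NFA) with $2^{O(|\phi|)}$ states, which can be explored on the fly in polynomial space [De Giacomo and Vardi, 2013].

The *recurrence leaf* $\forall\exists\phi$ defines the set $[\forall\exists\phi]$ of infinite traces with infinitely many prefixes satisfying $\phi$. The DFA for $\phi$, read as a deterministic Büchi automaton (DBA), recognises this set. A *recurrence language* is a language recognised by a DBA.

A language $L$ is *prefix-independent* if $uw\in L\Leftrightarrow w\in L$ for all $u\in\Sigma^*$ and $w\in\Sigma^\omega$. In this case, every reachable state of a DBA for $L$ accepts exactly $L$. A formula is prefix-independent if its language is.

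### 2.2 Markov Decision Processes

MDPs are finite, have an initial state, and label each state $s$ with a letter $\lambda(s)$. Strategies may use memory and randomisation. The *value* $\mathsf{Psem}(\mathcal M,L)$ is the maximal probability that the trace of $\mathcal M$ lies in $L$.

We use the following standard facts [Baier and Katoen, 2008]. Under every strategy, almost all paths eventually stay in a maximal end-component (MEC). In a finite Markov chain, almost all paths enter a bottom strongly connected component (BSCC) and traverse each of its finite paths infinitely often. Reachability and Büchi objectives have optimal strategies that are pure and memoryless. These strategies and the MECs can be computed in polynomial time.

### 2.3 Automata and Products

A *mixed Büchi automaton* is a tuple $\mathcal A=(Q,q_0,\delta,F)$, where $F\subseteq Q$ is the set of accepting states and each $\delta(q,\alpha)$ is a finite non-empty set of probability distributions over $Q$. If all distributions are point masses, then $\mathcal A$ is a nondeterministic Büchi automaton (NBA). If each $\delta(q,\alpha)$ is a singleton, then $\mathcal A$ is a probabilistic automaton. The state reduction of Weinhuber et al. [2026] uses both kinds of branching.

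The product $\mathcal M\times\mathcal A$ is an MDP whose states are pairs $(s,q)$. In $(s,q)$, the strategy chooses an action of $\mathcal M$ and a distribution in $\delta(q,\lambda(s))$. The two successors are then drawn independently. We write $\mathsf{Psyn}(\mathcal M,\mathcal A)$ for the maximal probability of visiting $F$ infinitely often. An NBA for $L$ is *GFM* if $\mathsf{Psyn}(\mathcal M,\mathcal A)=\mathsf{Psem}(\mathcal M,L)$ for all $\mathcal M$.

Our lower bound needs much less. We say that $\mathcal A$ *separates* $L$ if there is a threshold $\theta$ such that, for all MDPs $\mathcal M$,

$$\mathsf{Psem}(\mathcal M,L)=0\ \Rightarrow\ \mathsf{Psyn}(\mathcal M,\mathcal A)\le\theta,\qquad \mathsf{Psem}(\mathcal M,L)=1\ \Rightarrow\ \mathsf{Psyn}(\mathcal M,\mathcal A)>\theta .$$

Every GFM automaton for $L$ separates $L$. So does every automaton whose product approximates the value with error below $1/2$. Every limit-deterministic NBA for $L$, whether GFM or not, separates $L$ with $\theta=0$ [Courcoubetis and Yannakakis, 1995].

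## 3 MDP Synthesis without GFM Automata

We first show that prefix-independent recurrence costs only one exponential when no GFM automaton is built. The algorithm uses an ordinary NBA.

**Proposition 1.** *Every leaf $\forall\exists\phi$ has an NBA with $2^{O(|\phi|)}$ states, which can be explored in polynomial space.*

*Proof.* The NBA follows an infinite *main* run of the NFA for $\phi$. It repeatedly starts a *side* run from the current state of the main run, keeping one side run at a time. When the side run reaches a final state after at least one letter, the NBA may discard it and visit an accepting state. An accepted trace thus has infinitely many prefixes satisfying $\phi$.

Conversely, let $w$ have infinitely many such prefixes. Consider the finite runs that extend to an accepting run on a strictly longer prefix of $w$. They form an infinite, finitely branching tree. König's lemma provides an infinite branch, which serves as the main run. ∎

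Let $\Psi$ be a positive Boolean combination of prefix-independent recurrence leaves. We solve an MDP $\mathcal M$ as follows.

1. Compute the MECs of $\mathcal M$.
2. Call a leaf *possible* in an MEC if the trace of some infinite path inside the MEC satisfies it. Decide this by an emptiness test with the NBA of Proposition 1.
3. Call an MEC *winning* if $\Psi$ evaluates to true when exactly its possible leaves are set to true.
4. Maximise the probability of reaching a winning MEC. Inside a winning MEC, choose uniformly among its actions.

**Theorem 1.** *For a positive Boolean combination $\Psi$ of prefix-independent recurrence leaves, this algorithm computes the value and an optimal memoryless randomised strategy. It runs in time $2^{O(|\Psi|)}\cdot\mathrm{poly}(|\mathcal M|)$, and it can also be implemented in polynomial space.*

*Proof.* Almost every path eventually stays in an MEC. By prefix independence, every leaf that it satisfies is possible there. As $\Psi$ is positive, the path satisfies $\Psi$ only if the MEC is winning.

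Conversely, let the path $\xi$ witness that a leaf is possible in an MEC. Every reachable state of the DBA for the leaf accepts the trace of $\xi$. Hence some finite prefix of $\xi$ takes each of these states through an accepting state. The uniform strategy almost surely traverses this prefix infinitely often. It therefore satisfies all possible leaves almost surely.

Step 2 takes exponential time, or polynomial space if done on the fly. The other steps take polynomial time. ∎

For objectives written in LTL, GFM automata achieve the same singly exponential bound. We record this for comparison, with a short proof in the appendix.

**Proposition 2.** *If an LTL formula $\psi$ defines a prefix-independent recurrence language, then this language has a GFM NBA with $2^{O(|\psi|)}$ states.*

The next section shows that the corresponding statement for LTLf+ is false.

## 4 A Lower Bound for a Single Recurrence Leaf

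Fix $m\ge2$ and let $n=2^m$. We work with the complete bipartite graph on $n$ left and $n$ right vertices, each side numbered by $[n]$. An edge *avoids* a vertex set $V$ if neither endpoint is in $V$.

If $|V|<n$, then every perfect matching has an edge that avoids $V$. The existence of this edge will make our formula prefix-independent. The difficulty of finding it will make the automata large.

### 4.1 Construction of the Formula

We use $3m+2$ propositions. A letter has one of four types and three fields $a,b,c\in[n]$. Unused fields are ignored.

- The letters $\mathit{set}(a)$ and $\mathit{probe}(a)$ carry a number $a$.
- A *guard* letter carries a serial number $c$ and names a vertex: the left vertex $a$ if $b=0$, and the right vertex $a$ otherwise.
- The letter $\mathit{edge}(a,b,c)$ names the edge from left vertex $a$ to right vertex $b$ and gives it the colour $c$.

A probe is a *reset* if its number occurs in the maximal sequence of set letters directly before it. Its *guard list* is the longest sequence of guard letters directly after it with serial numbers $1,2,3,\dots$. This list names at most $n-1$ vertices. At an edge letter, the *guarded* vertices are those on the guard list of the latest reset. If there has been no reset, no vertex is guarded.

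Two consecutive positions are *linked* if both hold edge letters and the field $a$ increases by one. Position $t$ raises an *alarm* in each of the following cases.

- **(A1)** We have $t>0$, and $t-1$ and $t$ are not linked, although $t-1$ holds an edge letter with $a<n-1$ or $t$ holds an edge letter with $a>0$.
- **(A2)** Some position $s<t$ has the same field $b$ as $t$, and all consecutive positions from $s$ to $t$ are linked.
- **(A3)** Position $t$ and some position $s<t$ both hold $\mathit{edge}(a,b,c)$, and this edge avoids the vertices guarded at $t$. Between $s$ and $t$ there is no reset and no letter $\mathit{edge}(a,b,c')$ with $c'>c$.

Let $L_m$ be the set of traces with infinitely many alarms.

**Theorem 2.** *The language $L_m$ is prefix-independent, and $L_m=[\forall\exists\phi_m]$ for an LTLf formula $\phi_m$ of length $O(m)$.*

*Proof.* The appendix gives a formula $\phi_m$ stating that the last position raises an alarm. For prefix independence, we claim that a trace is in $L_m$ if and only if it has

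1. infinitely many alarms of type (A1) or (A2), or
2. infinitely many resets and infinitely many alarms of type (A3), or
3. finitely many resets and infinitely many edge letters.

The only non-trivial part is that a trace satisfying 3 but not 1 is in $L_m$. In such a trace, every sufficiently late edge letter belongs to $n$ linked positions that list a perfect matching. The set of guarded vertices is eventually constant and has fewer than $n$ elements. Hence some edge that avoids it occurs infinitely often. The largest colour that this edge receives infinitely often causes infinitely many alarms of type (A3).

Each of the three conditions is prefix-independent. Alarms of types (A1) and (A2) depend only on the last $n$ letters. In a common suffix of two traces, only the first probe can be a reset in one trace and not in the other. After a reset that both traces share, their alarms of type (A3) coincide. ∎

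**Blocks.** The lower bound uses traces assembled from two kinds of *blocks*, in which all unused fields are 0. Let $\#$ be the guard letter with all fields 0. From now on, a *guard set* is a set of exactly $n-1$ vertices.

- For a permutation $\pi$ of $[n]$ and a colouring $\kappa\in[n]^n$, the *round* $R(\pi,\kappa)$ is $\#$ followed by the letters $\mathit{edge}(a,\pi(a),\kappa(a))$ for $a=0,\dots,n-1$.
- Let $S\subseteq[n-1]$ have $n/2$ elements, let $i\in[n-1]$, and let $V$ be a guard set. The *header* $H(S,i,V)$ starts with $\#$ and lists $S$ in increasing order as set letters. It continues with $\mathit{set}(n-1)$ and $\mathit{probe}(i)$. It ends by listing $V$ in a fixed order as guard letters with serial numbers $1,\dots,n-1$.

The header *installs* $V$ if $i\in S$, and is *idle* otherwise. The letters $\#$ and $\mathit{set}(n-1)$ are padding. They give a strategy in the product time to observe the automaton before choosing the next letter.

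Let $\nu(j)$ be the exponent of 2 in $j$, so that $\nu(1),\nu(2),\dots$ is the ruler sequence $0,1,0,2,0,1,0,3,\dots$. A finite sequence of rounds is *quiet for $V$* if, for every edge that avoids $V$, the $j$-th occurrence of this edge has colour $\nu(j)$. We use the same term when idle headers are interspersed. An *episode* is a header installing some $V$, followed by a sequence that is quiet for $V$.

In a trace made of blocks, **no alarm is raised inside an episode**. Indeed, blocks never cause (A1) or (A2), and between two equal entries of the ruler sequence there is a larger one.

**Example 1.** Suppose that a header installs $V$ and is followed by two copies of a round $R$. The second copy raises an alarm at every edge that avoids $V$. An automaton can check with few states that one particular edge is repeated with the same colour. If it does not know $V$, however, this edge may be guarded. To be sure of an alarm, it needs repetitions on a set of edges that no guard set covers. By König's theorem, such a set contains a perfect matching.

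### 4.2 From Automata to Certifiers

A *certifier* is an NFA, possibly with several initial states, whose letters are rounds and which has two properties.

- **(C1)** For every round $R$, it accepts $R^\ell$ for some $\ell$.
- **(C2)** It accepts no sequence that is quiet for some guard set.

We now show that a small automaton for $L_m$ contains a small certifier. The reason is that it cannot reliably tell installing headers from idle ones.

**Theorem 3.** *If a mixed Büchi automaton with $N<\binom{n-1}{n/2}$ states separates $L_m$, then there is a certifier with at most $2N^2$ states.*

*Proof.* Let $\mathcal A=(Q,q_0,\delta,F)$ separate $L_m$ with threshold $\theta$.

**Step 1: MDPs of value 0.** For $t\ge0$, let $\mathcal M_t$ be the following MDP. Its first letter is $\#$, and each action chooses the next letter. However, after an alarm at a position beyond $t$, all letters are $\#$. This MDP is finite because a DFA detects alarms. All its traces have finitely many alarms, so

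$$\mathsf{Psyn}(\mathcal M_t,\mathcal A)\le\theta\quad\text{for all }t.\tag{1}$$

A *move* from a state $q$ is a pure strategy that produces one block and resolves the choices of $\mathcal A$ on it, starting in $q$. There are three kinds of moves.

- A move labelled $R$ produces the round $R$.
- A move labelled *idle* produces a fixed idle header.
- A move labelled $V$ produces a header $H(S,i,V)$ with $i\in S$. Here $S$ is fixed, but $i$ may depend on the state that $\mathcal A$ reaches after the listing of $S$.

Thanks to the padding letters, a strategy in $\mathcal M_t\times\mathcal A$ can execute these moves in succession, as long as no alarm occurs beyond $t$. It can choose each move knowing the state in which the previous one ended.

An *outcome* of a move is a run that has positive probability under it. For $Z\subseteq Q$, a move is *$Z$-safe* if all its outcomes end in $Z$. Let $\Gamma_Z$ be the graph on $Z$ that has an arc from $q$ to $q'$ for every outcome ending in $q'$ of a $Z$-safe move from $q$. The arc carries the label of the move. It is *accepting* if the outcome enters $F$.

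Being quiet and being an episode depend only on the labels of the blocks, so we apply these terms to label sequences too. A *cheat* in $\Gamma_Z$ is a finite path that contains an accepting arc and is labelled by a concatenation of episodes. As in the classical algorithm for almost-sure Büchi objectives, put

$$Z_0=Q,\qquad Z_{j+1}=\{q\in Z_j:\text{some cheat in }\Gamma_{Z_j}\text{ starts in }q\}.$$

Then $Z_N=Z_{N+1}$.

Suppose that a block ends with $\mathcal A$ in $Z_N$. From there, a strategy can almost surely visit $F$ infinitely often without raising another alarm. It fixes a cheat in $\Gamma_{Z_N}$ for every state of $Z_N$ and attempts the cheat of the current state. When the cheat is completed, or a move has an unintended outcome, the automaton is still in $Z_N$ and a new attempt begins. An episode that is cut short after a block is again an episode, so no alarm is raised. The attempts succeed with probability bounded away from 0, so infinitely many succeed almost surely.

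**Step 2: Markov chains of value 1.** Fix a round $R$. No word among $R$ and the idle headers is a prefix of another. Take the prefix tree of these words and identify its leaves with its root. Let $\mathcal C_R$ be the uniform random walk on this graph. Formally, its states are the arcs, each labelled by its letter, and it starts on the unique arc $\#$ out of the root.

Almost surely, the trace has infinitely many rounds and no reset. By condition 3 in the proof of Theorem 2, it lies in $L_m$. Hence $\mathsf{Psyn}(\mathcal C_R,\mathcal A)>\theta$.

Fix an optimal pure memoryless strategy $\sigma$ in $\mathcal C_R\times\mathcal A$. It induces a Markov chain on pairs $(v,q)$ of a tree node and an automaton state: draw an arc out of $v$, and then draw the next state from the distribution chosen by $\sigma$. With probability greater than $\theta$, this chain reaches an *accepting* BSCC, that is, one containing a pair with $q\in F$. The *boundary* of a BSCC is the non-empty set of states that it pairs with the root.

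Suppose that all accepting BSCCs had their boundary in $Z_N$. A strategy in $\mathcal M_t\times\mathcal A$ could then simulate $\mathcal C_R$ and $\sigma$ until a block ends in $Z_N$, and switch to the strategy of Step 1. For large $t$, the switch happens before position $t$ with probability greater than $\theta$. This contradicts (1).

So there is an accepting BSCC $E$ whose boundary $B$ is not contained in $Z_N$. Let $j<N$ be the largest index with $B\subseteq Z_j$, and write $\Gamma=\Gamma_{Z_j}$. Some state $p_0\in B$ has no cheat in $\Gamma$. Moreover, a move from $B$ that reads $R$ or an idle header according to $\sigma$ always ends in $B$, so it is $Z_j$-safe.

**Step 3: Hidden resets.** We claim that, for every $p\in B$ and every guard set $V$, there is a state $p'\in B$ such that $\Gamma$ has both an idle arc and a $V$-arc from $p$ to $p'$.

For each of the $\binom{n-1}{n/2}$ sets $S$, let $Q_S$ be the non-empty set of states that $\sigma$ can reach from $p$ by reading $\#$ and the listing of $S$. At most $N$ of the sets $S$ have a state in $Q_S$ that belongs to no other $Q_{S'}$. Choose an $S$ that is not among them.

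Consider the following move. It reads $\#$ and lists $S$ according to $\sigma$, reaching some $q\in Q_S$. It then picks $S'\ne S$ with $q\in Q_{S'}$, and $i\in S\setminus S'$, which exists because $|S|=|S'|$. Finally, it completes the header $H(S,i,V)$, resolving the choices of $\mathcal A$ as $\sigma$ would on the rest of $H(S',i,V)$.

This move installs $V$. Every state in which it can end is also reached from $p$ when $\sigma$ reads an idle header $H(S',i,V)$. In particular, all these states lie in $B$, so the move is $Z_j$-safe. Any of them can serve as $p'$.

**Step 4: One state for all guard sets.** Call a state *$V$-silent* in $\Gamma$ if it has no path that contains an accepting arc and is labelled by a sequence quiet for $V$ followed by zero or more episodes. The definition gives three facts.

- A $V$-silent state has no cheat, since the empty sequence is quiet.
- An idle arc from a $V$-silent state leads to a $V$-silent state.
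- A $V$-arc from a state without a cheat leads to a $V$-silent state.

Enumerate the guard sets as $V_1,\dots,V_r$. Starting from $p_0$, let $p_h$ be the state that Step 3 provides for $p_{h-1}$ and $V_h$. By induction, $p_h$ has no cheat and is silent for each of $V_1,\dots,V_h$. Thus $p_r\in B$ is $V$-silent for every $V$.

Since $E$ is strongly connected and accepting, $\Gamma$ has a path from $p_r$ that contains an accepting arc and uses only the labels $R$ and *idle*. The label $R$ occurs on it, because a sequence of idle headers is quiet.

**Step 5: The certifier.** The graphs $\Gamma_{Z_j}$ do not depend on $R$. The certifier has the states $(j,q,f)$ with $j<N$, $q\in Z_j$ and $f\in\{0,1\}$. For each path in $\Gamma_{Z_j}$ from $q$ to $q'$ with label in $\mathit{idle}^*\,R\,\mathit{idle}^*$, it has an $R$-transition from $(j,q,f)$ to $(j,q',f')$. Here $f'=1$ if and only if $f=1$ or the path contains an accepting arc.

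The state $(j,p,0)$ is initial if $p$ is $V$-silent in $\Gamma_{Z_j}$ for every $V$. The states with $f=1$ are final. Property (C2) follows from the choice of initial states. Property (C1) follows by applying Steps 2–4 to each round. ∎

### 4.3 From Certifiers to Protocols

Consider the following communication problem, which we call the *avoiding-edge problem*. Alice has a guard set $V$. Bob has a permutation $\pi$, viewed as the perfect matching with edges $(a,\pi(a))$. They are promised that at most two of these edges avoid $V$, and they must agree on one that does.

The protocol below bisects a run, as in [Savitch, 1970] and [Karchmer and Wigderson, 1990]. It finds a transition that restricts the colours of the avoiding edges. Bob chooses his colouring so that every transition of the run restricts only a few colours.

**Theorem 4.** *If there is a certifier with at most $2^k$ states, where $1\le k\le n$, then the avoiding-edge problem has a deterministic protocol with $O(k^3m)$ bits of communication.*

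*Proof.* For states $s,s'$ of the certifier, Bob defines

$$U(s,s')=\{\kappa\in[k]^n:\text{there is an }R(\pi,\kappa)\text{-transition from }s\text{ to }s'\}.$$

Call this set *light* if it has fewer than $k^n/4^k$ elements. There are at most $4^k$ pairs of states, so some $\kappa\in[k]^n$ lies in no light set.

By (C1), the certifier accepts a power of $R(\pi,\kappa)$. Bob takes a shortest accepting run $s_0,\dots,s_\ell$ on such a power. Then $\ell<2^k$, and $\ell\ge1$ by (C2). None of the sets $U(s_i,s_{i+1})$ is light, because they all contain $\kappa$. Bob sends $\ell$, $s_0$ and $s_\ell$.

**Bisection.** The players maintain indices $i<j$ such that both know $s_i$ and $s_j$. Alice privately maintains a sequence $x$ of $i$ rounds with the following invariant:

> $x$ is quiet for $V$, and there is no sequence $y$ of $j-i$ rounds that leads from $s_i$ to $s_j$ and makes $xy$ quiet for $V$.

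The rounds in $x$ and $y$ may use any permutations. By (C2), the invariant holds for $i=0$, $j=\ell$ and the empty sequence $x$.

While $j>i+1$, Bob sends $s_h$ for $h=\lfloor(i+j)/2\rfloor$. Alice checks whether some sequence $y$ of $h-i$ rounds leads from $s_i$ to $s_h$ and makes $xy$ quiet for $V$. If so, she replaces $x$ by $xy$ and $i$ by $h$. Otherwise, she replaces $j$ by $h$. Both cases preserve the invariant, and she tells Bob which one applies. After at most $k$ iterations and $O(k^2)$ bits, we have $j=i+1$.

**Locating the edge.** Let $U=U(s_i,s_{i+1})$, and let $T$ be the set of all $a$ such that $(a,\pi(a))$ avoids $V$. Then $1\le|T|\le2$. For $a\in T$, let $o_a$ be the number of occurrences of $(a,\pi(a))$ in $x$, and put $\tau(a)=\nu(o_a+1)$. Since $o_a+1\le\ell<2^k$, we have $\tau(a)\in[k]$.

If a colouring $\kappa'$ agrees with $\tau$ on $T$, then $x\,R(\pi,\kappa')$ is quiet for $V$. By the invariant, no member of $U$ agrees with $\tau$ on $T$.

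Call a set of one or two coordinates *deficient* if some assignment of colours from $[k]$ to it occurs in no member of $U$. We have just shown that $T$ is deficient. Bob knows $U$, and he chooses a maximal family of pairwise disjoint deficient sets. Let $d$ be its size. A uniformly random colouring misses the excluded assignment on each of these sets independently, each time with probability at most $1-k^{-2}$. As $U$ is not light,

$$4^{-k}\le |U|/k^n\le(1-k^{-2})^d\le e^{-d/k^2}.$$

Hence $d\le2k^3$. By maximality, $T$ meets a set of the family. Bob sends the edges $(a,\pi(a))$ for the at most $4k^3$ coordinates in the family, using $O(k^3m)$ bits. Alice announces one that avoids $V$. ∎

### 4.4 Deriving the Bound

In the *unique disjointness* problem, Alice and Bob hold vectors $x,y\in\{0,1\}^r$ with at most one index $j$ such that $x_j=y_j=1$. They must decide whether there is such an index. Every public-coin protocol with error at most $1/3$ needs $\Omega(r)$ bits [Kalyanasundaram and Schnitger, 1992; Razborov, 1992].

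The next reduction is that of Raz and Wigderson [1992], adapted to our setting. We include it because we need it under the promise of at most two solutions.

**Theorem 5.** *Every deterministic protocol for the avoiding-edge problem needs $\Omega(n)$ bits.*

*Proof.* Let $r=n/2-1$, and let $x,y$ be an instance of unique disjointness. For each $j\in[r]$, consider the left and right vertices $2j$ and $2j+1$.

- Bob matches equal numbers if $y_j=0$, and matches crosswise if $y_j=1$.
- Alice guards both left vertices if $x_j=0$. She guards the left vertex $2j$ and the right vertex $2j+1$ if $x_j=1$.

These four vertices contribute one avoiding edge if $x_j=y_j=1$, and none otherwise. In addition, Bob takes the edges $(n-2,n-2)$ and $e=(n-1,n-1)$, and Alice guards the left vertex $n-2$. She now guards $n-1$ vertices, the edge $e$ avoids them, and the promise holds.

Using public coins, the players choose a uniformly random renaming $\gamma$ of the left and of the right vertices. They run the protocol on the renamed instance. They report an intersection if its output is not $\gamma(e)$. If there is no intersection, they are always right.

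Otherwise, there is a second avoiding edge $e'$. Let $\eta$ be the renaming that exchanges the endpoints of $e$ with those of $e'$. It preserves both the guard set and the matching. So $\gamma$ and $\gamma\circ\eta$ produce the same instance and the same output, but they map $e$ to different avoiding edges. The players are therefore right with probability $1/2$. Two independent repetitions reduce the error to $1/4$. ∎

We can now put the pieces together.

**Theorem 6.** *The formulas $\forall\exists\phi_m$ are prefix-independent, have length $O(m)$ and use $3m+2$ propositions. Every mixed Büchi automaton that separates $[\forall\exists\phi_m]$, and in particular every GFM NBA for this language, has at least*

$$2^{\Omega\left((2^m/m)^{1/3}\right)}=2^{2^{\Omega(m)}}$$

*states.*

*Proof.* The first sentence is Theorem 2. Let a separating automaton have $N$ states. We may assume $N<2^{n/4}$, so that $N<2^{n-1}/n\le\binom{n-1}{n/2}$. Theorem 3 gives a certifier with at most $2^k$ states, where $k=\lceil\log_2(2N^2)\rceil\le n$. Theorems 4 and 5 give $k^3m=\Omega(n)$. Hence $\log N=\Omega((n/m)^{1/3})$. ∎

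The construction of De Giacomo et al. [2025] uses $2^{2^{O(m)}}$ states, so the bound is tight up to the constant in the top exponent.

Theorem 6 also has a consequence that does not mention logic. By Proposition 1, the languages $L_m$ have NBAs with $s=2^{O(m)}$ states. They are thus prefix-independent recurrence languages whose GFM and limit-deterministic Büchi automata need $2^{s^{\Omega(1)}}$ states. The same holds for *semantically deterministic* NBAs, in which all successors of a state on a letter are equivalent, because these are GFM [Abu Radi et al., 2022].

## 5 Conclusion

We have asked whether the doubly exponential automaton for an LTLf+ recurrence leaf can be avoided when the leaf is prefix-independent. In the worst case, no Büchi automaton that is chosen independently of the MDP avoids the second exponential, even with randomisation and approximate values. Yet the MDP can be solved in singly exponential time. When all leaves of a positive combination are known to be prefix-independent recurrence leaves, a solver can therefore save an exponential by testing them directly on the MECs.

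Our lower bound does not cover alternating automata, or Streett and Emerson–Lei acceptance. We leave open whether these give singly exponential products for all prefix-independent recurrence leaves.

## References

- B. Abu Radi and O. Kupferman. On semantically-deterministic automata. *ICALP*, 2023. arXiv:2305.15489.
- B. Abu Radi, O. Kupferman and O. Leshkowitz. A hierarchy of nondeterminism. arXiv:2209.09866, 2022.
- B. Aminof, G. De Giacomo, S. Rubin and M. Y. Vardi. LTLf+ and PPLTL+: Extending LTLf and PPLTL to infinite traces. *IJCAI*, 2025.
- C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- S. Bansal, Y. Li, L. M. Tabajara, M. Y. Vardi and A. Wells. Model checking strategies from synthesis over finite traces. *ATVA*, 2023.
- C. Courcoubetis and M. Yannakakis. The complexity of probabilistic verification. *J. ACM*, 42(4), 1995.
- G. De Giacomo, Y. Li, S. Schewe, C. Weinhuber and P. Yu. Solving MDPs with LTLf+ and PPLTL+ temporal objectives. *IJCAI*, 2025. arXiv:2505.17264.
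- G. De Giacomo and M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.
- E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi and D. Wojtczak. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. *TACAS*, 2020.
- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.
- M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 3(2), 1990.
- O. Kupferman and M. Y. Vardi. From linear time to branching time. *ACM Trans. Comput. Log.*, 6(2), 2005.
- Z. Manna and A. Pnueli. A hierarchy of temporal properties. *PODC*, 1990.
- M. O. Rabin. Weakly definable relations and special automata. In *Mathematical Logic and Foundations of Set Theory*, 1970.
- R. Raz and A. Wigderson. Monotone circuits for matching require linear depth. *J. ACM*, 39(3), 1992.
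- A. A. Razborov. On the distributional complexity of disjointness. *Theor. Comput. Sci.*, 106(2), 1992.
- W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 4(2), 1970.
- S. Schewe and Q. Tang. On the succinctness of good-for-MDPs automata. arXiv:2307.11483, 2023.
- C. Weinhuber, G. De Giacomo, Y. Li, S. Schewe and Q. Tang. Good-for-MDP state reduction for stochastic LTL planning. *AAAI*, 2026. arXiv:2511.09073.

## Appendices

### The Formula for Theorem 2

The encoding uses two known devices: testing whether a number occurs in a preceding list [Kupferman and Vardi, 2005], and comparing a position with the end of the prefix [Bansal et al., 2023].

Let $\mathit{last}=\neg\mathsf X\,\mathit{true}$. For a proposition $p$, the formula $\mathsf F(\mathit{last}\wedge p)$ gives its value at the last position. We write $\hat a,\hat b,\hat c$ for the fields of the last position, accessed in this way. Equality and order between two fields have formulas of length $O(m)$.

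So does $\mathit{inc}_a$, which says that the field $a$ is larger by one at the next position. It requires that bit 0 flips, that each higher bit flips exactly when the bit below changes from 1 to 0, and that the top bit does not change from 1 to 0. We define $\mathit{inc}_c$ likewise. With $a_i$ for the $i$-th bit of $a$, let

$$\begin{aligned}
\mathit{link}&=\mathit{edge}\wedge\mathsf X\,\mathit{edge}\wedge\mathit{inc}_a,\\
\mathit{hit}&=\mathit{set}\wedge(\mathit{set}\ \mathsf U\ \mathit{probe})\wedge\textstyle\bigwedge_{i<m}\big(a_i\leftrightarrow(\mathit{set}\ \mathsf U\ (\mathit{probe}\wedge a_i))\big),\\
\mathit{same}&=\mathit{edge}\wedge a=\hat a\wedge b=\hat b,\\
\mathit{cover}&=\mathit{guard}\wedge\big((b=0\wedge a=\hat a)\vee(b\ne0\wedge a=\hat b)\big),\\
\mathit{listed}&=\mathsf X\big(c=1\wedge((\mathit{guard}\wedge\mathit{inc}_c)\ \mathsf U\ \mathit{cover})\big),\\
\mathit{guarded}&=\mathsf F\big(\mathit{hit}\wedge(\mathit{set}\ \mathsf U\ (\mathit{probe}\wedge\mathsf G\neg\mathit{hit}\wedge\mathit{listed}))\big).
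\end{aligned}$$

The formula $\mathit{hit}$ holds exactly at the set letters that make the following probe a reset. At a probe or an edge letter, $\mathsf G\neg\mathit{hit}$ therefore says that there is no later reset. If the last position holds an edge letter, then $\mathit{guarded}$ says that one of its endpoints is on the guard list of the latest reset. The three alarms at the last position are expressed by

$$\begin{aligned}
\chi_1&=\mathsf F\big(\mathsf X\,\mathit{last}\wedge\neg\mathit{link}\wedge((\mathit{edge}\wedge a\ne n-1)\vee\mathsf X(\mathit{edge}\wedge a\ne0))\big),\\
\chi_2&=\mathsf F\big(\neg\mathit{last}\wedge b=\hat b\wedge(\mathit{link}\ \mathsf U\ \mathit{last})\big),\\
\chi_3&=\mathsf F(\mathit{last}\wedge\mathit{edge})\wedge\neg\mathit{guarded}\wedge\mathsf F\big(\neg\mathit{last}\wedge\mathit{same}\wedge c=\hat c\wedge\mathsf G(\neg\mathit{hit}\wedge(\mathit{same}\to c\le\hat c))\big).
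\end{aligned}$$

We take $\phi_m=\chi_1\vee\chi_2\vee\chi_3$. Each abbreviation is used a constant number of times, so $|\phi_m|=O(m)$.

### Proof for Proposition 2

The argument combines a counting idea that goes back to Rabin [1970] with a known construction. For $W\subseteq\Sigma^*$, let $\infty W$ be the set of traces with infinitely many disjoint factors in $W$. An NFA for $W$ with $s$ states yields a semantically deterministic NBA for $\infty W$ with $O(s)$ states [Abu Radi and Kupferman, 2023, Theorem 3.1], and this NBA is GFM [Abu Radi et al., 2022].

Let $L$ be the language of $\psi$. Take NBAs $\mathcal A$ and $\bar{\mathcal A}$ for $\psi$ and $\neg\psi$, with $n_1,n_2\le2^{O(|\psi|)}$ states, all of them reachable. Let $W$ consist of the finite words on which some path of $\mathcal A$ enters accepting states $n_1n_2+1$ times. It has an NFA with $O(n_1^2n_2)$ states, and $L\subseteq\infty W$. It remains to prove the converse inclusion.

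Suppose that $w\in\infty W\setminus L$, and fix an accepting run of $\bar{\mathcal A}$ on $w$. By the pigeonhole principle, each of the disjoint factors in $W$ contains a non-empty word $v$ on which $\mathcal A$ loops at an accepting state and the run of $\bar{\mathcal A}$ loops as well. Prefix independence gives $v^\omega\in L$. If $L$ has a DBA with $h$ states, then $v^h$ takes each of its reachable states through an accepting state. Replacing one such $v$ in every factor by $v^h$ thus gives a trace that both the DBA and $\bar{\mathcal A}$ accept, which is a contradiction. ∎
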